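\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{times}

\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cX}{{\cal X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\E}{{\bf E}}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\AF}{\mathrm{AF}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{\hfill\rule{1ex}{1.5ex}}
\newenvironment{proof}{{\bf Proof:}}{\qed\medskip}

\title{Model-dependent generalization bounds \\ beyond uniform convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether a generalization bound for the least-norm interpolant
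that sees only the learned model can be stronger than every bound
obtained by uniform convergence over a hierarchy of models. It can.
When complexity is measured by an arbitrary norm, we find the best
exponent for both kinds of bound. The best model-dependent bound is
$n^{-2/q+o(1)}$, where $q$ is the cotype index of the norm. Uniform
convergence attains this rate if the space does not contain $\ell_1^k$
uniformly, and otherwise its bounds do not tend to zero. The same
argument gives a dimension-free bound for kernel machines in terms of
the $L_1$ norm of the Fourier transform of the output. The gap also
appears under benign overfitting. We give classification problems with
noise rate $\eta$ on which every distribution-free uniform convergence
bound is close to $1$. On these problems, a model-dependent bound that
is valid for all distributions is $O(\eta\log(1/\eta))$, and one that is
valid for all distributions at Poisson sample sizes converges to the
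Bayes error.
\end{abstract}

\section{Introduction}

Rules that fit noisy data exactly can predict well, and the least-norm
linear interpolant is the standard example. Its risk is understood in
terms of the spectrum of the population covariance \citep{BLLT20},
which the learner does not know. The classical bounds of learning
theory ask for less. One measures the complexity of the learned model,
and obtains a guarantee that is valid for a broad class of
distributions.

There has been much work on the limits of such bounds.
\citet{NK19} and \citet{NDR20} gave examples in which two-sided uniform
convergence fails on every class that is likely to contain the output.
\citet{ZSS20} and \citet{KZSS21} showed that uniform convergence over
interpolants does capture benign overfitting for Gaussian data, with
bounds that involve the covariance. \citet{GNSW24a,GNSW24b} studied
when the risk of an algorithm can be estimated from its training sample.
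\citet{BL21} considered all {\em model-dependent} bounds, that is, all
functions of the output, the sample size and the confidence. They showed
that, under a weak monotonicity condition, each valid one is loose for
the excess squared loss of the least-norm interpolant on some benign
problems.

Bartlett and Long stress that their theorem covers bounds proved by
uniform convergence over the levels of a hierarchy, and also bounds
proved by any other means. This suggests a question that does not seem
to have been asked: for the least-norm interpolant, are there any
others? A bound proved by uniform convergence holds for all
interpolants at once. A bound that holds only for the least-norm
interpolant must exploit the algorithm without seeing the data. It is
not clear that there is anything to exploit, since every vector is the
least-norm interpolant of some sample.

In this paper, we show that there are such bounds. When the complexity
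of a model is a norm, not necessarily the Euclidean norm that the
algorithm minimizes, we determine exactly when they give a better
exponent. This happens if and only if the space contains copies of
$\ell_1^k$ for all $k$ and has finite cotype. Examples are the $\ell_1$
norm and the nuclear norm. For these, the least-norm interpolant
satisfies a dimension-free bound of order $1/n$, up to logarithmic
factors, while bounds that hold for all interpolants cannot tend to zero.
The upper bound holds for every algorithm whose output lies in the span
of its data.

We then show that a model-dependent bound can certify benign
overfitting. We give classification problems with a constant rate of
label noise on which the number of nonzero weights, divided by $n$,
converges to the Bayes error. For a dense set of models that includes
these outputs, we prove that this ratio bounds the error of the
least-norm interpolant, up to $o(1)$, under {\em every} distribution.
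This sharp bound is proved for Poisson sample sizes and, for each
distribution, for all but a few fixed sample sizes. At every fixed
sample size we prove a weaker bound. There is no conflict with
\citep{BL21}, which concerns a different loss and Gaussian patterns.

The closest earlier work is of three kinds. First, symmetrization over
the outputs that an algorithm can produce from a ghost sample is due to
\citet{Gat01}, \citet{CEHS02} and \citet{HW02}; see also \citep{FGKLMS19}.
We use this idea, and our concern is what it can prove about the model
alone. Second, uniform convergence over the unit ball of a normed space
is governed by the type of the space of patterns
\citep{Gur01,MS04,ALMW26}. For the $\ell_1$ ball it requires a factor
that grows with the dimension, as in \citep{KST08}. \citet{KB26} use the
local theory of Banach spaces for another purpose, to analyze
interpolants that minimize a non-Euclidean norm. Third, \citet{CG23}
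prove bounds of the form $k/n+o(1)$ for compression schemes. There $k$
counts examples and is computed from the sample. It can equal $n$ for
an interpolant with one nonzero weight. Bounds in terms of description
length do depend on the model alone, but under label noise they yield
tempered, rather than benign, overfitting \citep{MS23}.

The reason for the gap is geometric. Uniform convergence depends on the
{\em projections} of a class onto $n$ data points. The least-norm
interpolant lies in the span of its data, and a sample of size $n$ is
hard to tell from one drawn from a pool of $n^2$ examples. So only
{\em sections} of the class, of dimension at most $n^2$, matter.
Sections can be far simpler than projections: the $\ell_1$ ball projects
onto cubes of every dimension, but none of its sections resembles a
high-dimensional cube. Bartlett and Long used a finite pool to rule
bounds out, and here it serves to prove them.

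\section{Preliminaries and main results}

Patterns and models lie in a real inner product space $V$, with
Euclidean norm $\|\cdot\|_2$. A model $g$ {\em fits} an example $(x,y)$
if $g\cdot x=y$, and {\em misses} it otherwise. It {\em interpolates} a
sample $S$ if it fits every example in $S$. If $S$ has an interpolant,
then the {\em least-norm interpolant} $h_S$ is the unique interpolant in
the span of the patterns of $S$. An event that mentions $h_S$ includes
the requirement that $h_S$ exists. For a distribution $P$, define
\[
R_P(g)=\E[(y-g\cdot x)^2],\qquad
M_P(g)=\Pr[g\cdot x\ne y],\qquad
L_P(g)=\Pr[y\,(g\cdot x)\le 0].
\]
We use the classification error $L_P$ only for labels in $\{-1,1\}$,
where $L_P\le M_P$. We write $R_S$ for the average squared loss on $S$.
The letter $c$ denotes a positive absolute constant that may change from
place to place. We assume that all algorithms, bounds and events are
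measurable.

Fix a class of distributions. A function $\eps(g,n,\delta)$ with values
in $[0,\infty]$ is a {\em model-dependent bound} on $R_P$ if, for all
$P$ in the class, all $n$ and all $\delta\in(0,1)$,
\[
\Pr_{S\sim P^n}\left[R_P(h_S)>\eps(h_S,n,\delta)\right]\le\delta.
\]
This follows \citep{BL21}, except that we bound the risk rather than the
excess risk, and ask for a guarantee only when the sample can be
interpolated. The bound is {\em algorithm-free} if
\[
\Pr_{S\sim P^n}\left[\mbox{some interpolant $g$ of $S$ has }
  R_P(g)>\eps(g,n,\delta)\right]\le\delta.
\]
Every bound obtained by uniform convergence over the levels of a fixed
hierarchy is algorithm-free. This is so even if the convergence is
one-sided and restricted to interpolants. We define bounds on $M_P$ and
$L_P$ in the same way. A bound of either kind is {\em Poissonized} if its
guarantee is required instead for $S\sim P^t$, where $t\sim\Poi(n)$ is
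Poisson with mean $n$.

Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. A normed
space has {\em cotype} $q\in[2,\infty)$ with constant $C$ if, for all
finite sequences of vectors $v_i$,
\[
\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le
  C\Big(\E\Big\|\sum_i\sigma_iv_i\Big\|^2\Big)^{1/2}.
\]
Its {\em cotype index} $q_*$ is the infimum of such $q$, or $\infty$ if
there is none. It {\em contains $\ell_p^k$ uniformly} if, for every $k$,
there are $w_1,\ldots,w_k$ such that
\begin{equation}
\label{e:contains}
\|\alpha\|_p\le\Big\|\sum_j\alpha_jw_j\Big\|\le2\|\alpha\|_p
\quad\mbox{for all }\alpha\in\R^k.
\end{equation}

Our first theorem uses only one property of the algorithm, which is
shared by ridge regression, support vector machines without an offset,
and gradient descent from zero on a linear model.

\begin{theorem}
\label{t:span}
Let $\cF$ be a normed space of real functions on a set $\cX$, with
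$|f(x)|\le\|f\|$ for all $f$ and $x$, and with cotype $q$ with constant
$C$. Fix a map $\psi:\cX\to\cF$ and an algorithm whose output $f$ always
lies in the span of $\psi(x_1),\ldots,\psi(x_n)$. For every distribution
$P$ on $\cX\times[-1,1]$ and every $n\ge2$, with probability at least
$1-\delta$,
\[
\sqrt{R_P(f)}\le\sqrt{R_S(f)}+c\,(1+\|f\|)
\left(\frac{C\log^{5/2}n}{n^{1/q}}
 +\sqrt{\frac{\log(2/\delta)+\log\log(3+\|f\|)}{n}}\right).
\]
\end{theorem}

For example, let $\cF$ consist of the real functions on $\R^d$ of the
form $f(x)=\int e^{i\omega\cdot x}\,d\nu(\omega)$, and let $\|f\|$ be the
total variation of the complex measure $\nu$. Unlike the norm of
\citet{Bar93}, this puts no extra weight on high frequencies. Finitely
many measures lie in a common $L_1$ space, so $\cF$ has cotype $2$ with
an absolute constant. By Bochner's theorem, $\kappa(\cdot,x)\in\cF$ for
every continuous translation-invariant positive definite kernel
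$\kappa$. Thus Theorem~\ref{t:span} applies with $q=2$ to any kernel
machine with such a kernel, and the bound depends on neither $\kappa$
nor $d$. Yet the unit ball of $\cF$ contains all the functions
$\cos(\omega\cdot x)$, so uniform convergence fails on it even for $d=1$.
By the Cauchy--Schwarz inequality, $\|f\|$ is at most the reproducing
kernel norm of $f$ for {\em every} such kernel $\kappa'$ with
$\kappa'(x,x)=1$. So one may train with one kernel and evaluate the usual
norm bound with another, chosen after seeing the data, at a cost of
logarithmic factors.

The next theorem shows that the exponent in Theorem~\ref{t:span} is
right for every norm, and compares it with what uniform convergence
can achieve. Let $V$ be infinite dimensional, let $\|\cdot\|$ be a second
norm on $V$, and put $\|x\|_*=\sup\{g\cdot x:\|g\|\le1\}$. The norm is
{\em admissible} if $\|\cdot\|_*$ is finite on $V$ and
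$\|g\|=\sup\{g\cdot x:x\in V,\ \|x\|_*\le1\}$ for all $g$. Consider bounds
on $R_P$ for the class of distributions with $\|x\|_*\le1$ and $|y|\le1$.
For a fixed $\delta\in(0,1)$, define
\[
\MD_n=\inf_{\eps}\ \sup_{\|g\|\le1}\eps(g,n,\delta),
\]
where the infimum is over all model-dependent bounds. Define $\AF_n$ in
the same way using algorithm-free bounds, so that $\MD_n\le\AF_n$.

\begin{theorem}
\label{t:norms}
For every admissible norm, $\MD_n=n^{-2/q_*+o(1)}$. If $(V,\|\cdot\|)$
does not contain $\ell_1^k$ uniformly, then also
$\AF_n=n^{-2/q_*+o(1)}$. If it does, then $\AF_n\ge1/32$ for all $n$.
\end{theorem}

For the $\ell_p$ norm on finitely supported sequences,
$q_*=\max\{p,2\}$, and the exponents differ only for $p=1$. They also
differ for the nuclear norm on finitely supported matrices, which has
cotype $2$ \citep{TJ74} and contains $\ell_1^k$ on the diagonal.

For the last theorem, let $V=\ell_2$, with standard basis
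$e_0,e_1,\ldots$, and let $\|g\|_0$ be the number of nonzero coordinates
of $g$. Fix $a_0,a_1,\ldots\in[1,2]$ whose squares are linearly
independent over $\Q$. (Independent uniform draws have this property
almost surely.) Let $\Lambda$ be the set of finitely supported $g$ with
$g_j/a_j\in\Q$ for all $j$. With $k=\max\{1,\|g\|_0\}$ and a large
enough $c$, define
\begin{align*}
\eps_1(g,n,\delta)&=\min\left\{1,\
   c\,\frac{k\log(2en/k)+\log(2/\delta)}{n}\right\}
   &&\mbox{if }k\le n,\\
\eps_2(g,n,\delta)&=\frac{\|g\|_0}{n}
   +c\left(\frac{\log(8n)}{\delta\sqrt n}\right)^{1/3}
   &&\mbox{if }g\in\Lambda,
\end{align*}
and let each be $1$ otherwise. Both are non-increasing in $n$, so they
are bounded-antimonotonic in the sense of \citep{BL21}.

\begin{theorem}
\label{t:benign}
For the class of all distributions on $\ell_2\times\R$, the function
$\eps_1$ is a model-dependent bound on $M_P$, and $\eps_2$ is a
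Poissonized model-dependent bound on $M_P$.

Moreover, for each $\eta\in(0,1/2)$ there are distributions $P_n$ on
$\R^{n^3+1}\times\{-1,1\}$, whose Bayes errors tend to $\eta$, with the
following properties. Fix $\delta\in(0,1)$, and let $S$ consist of either
$n$ or $\Poi(n)$ draws from $P_n$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $h_S$ exists. In probability,
\[
L_{P_n}(h_S)\to\eta,\qquad
\eps_1(h_S,n,\delta)\to\min\{1,c\eta\log(2e/\eta)\},\qquad
\eps_2(h_S,n,\delta)\to\eta.
\]
\item[(b)] Let $\eps$ be an algorithm-free bound on $L_P$, ordinary or
Poissonized, for the distributions whose patterns have all coordinates
in $[-1,1]$. Then $\eps(h_S,n,\delta)\ge1-n^{-\eta/4}$ with probability
at least $1-\delta-o(1)$.
\item[(c)] Suppose that the algorithm-free bound $\eps$ is valid only for
distributions that use the same set of patterns as $P_n$, all of which
have $\|x\|_2\le\sqrt2$. If $\mu>0$ and $\mu e^{\mu}<1/\eta$, then still
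$\eps(h_S,n,\delta)\ge\mu\eta$ with probability at least $1-\delta-o(1)$.
\end{enumerate}
\end{theorem}

In part (c) we can take $\mu>1$ whenever $\eta<1/e$, and
$\mu\sim\log(1/\eta)$ as $\eta\to0$. Lemma~\ref{l:sum} below implies
that, for each $P$, the bound $\|g\|_0/n+\gamma$ on $\Lambda$ is valid at
all but $c\log(2N)/(\gamma^3\delta)$ of the fixed sample sizes in
$[N,2N)$. We do not know whether $\eps_2$ is valid at every fixed sample
size. (The negative result of \citep{BL21} also uses validity only on
average over a Poisson sample size.) Unlike the bound of
Theorem~\ref{t:span}, $\eps_1$ and $\eps_2$ rely on the exact values of
the weights.

\section{Proof of Theorem~\protect\ref{t:span}}

For a class $\cH$ of functions on $\cX$, let
\[
\Rad_n(\cH)=\sup_{x_1,\ldots,x_n\in\cX}\E\sup_{f\in\cH}
  \frac1n\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|.
\]
We use two known results. The first is Theorem~1 of \citep{SST10},
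specialized to the squared loss, after completing the square.

\begin{lemma}[\citealp{SST10}]
\label{l:sst}
Let $B\ge1$ and $n\ge2$, let $\cH$ be a class of functions from $\cX$ to
$[-B,B]$, and let $Q$ be a distribution on $\cX\times[-1,1]$. With
probability at least $1-\delta$ over $S\sim Q^n$, all $f\in\cH$ satisfy
\[
\sqrt{R_Q(f)}\le\sqrt{R_S(f)}
 +c\left(\Rad_n(\cH)\log^{3/2}n+B\sqrt{\frac{\log(2/\delta)}{n}}\right).
\]
\end{lemma}

The {\em $K$-convexity constant} $K(E)$ of a normed space $E$ is the
least $K$ such that, for all $n$ and all $F:\{-1,1\}^n\to E$, the vectors
$v_i=\E[\sigma_iF(\sigma)]$ satisfy
$\E\|\sum_i\sigma_iv_i\|^2\le K^2\,\E\|F(\sigma)\|^2$. An elementary proof
of the next lemma is given in \citep{IRRRY20}.

\begin{lemma}[\citealp{Pis80}]
\label{l:pisier}
If $E$ has dimension at most $N$, then $K(E)\le c\log(N+1)$.
\end{lemma}

The usual duality between type and cotype connects these two results.

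\begin{lemma}
\label{l:rad}
If $\cH$ is the ball of radius $B$ about $0$ in a subspace $E$ of $\cF$,
then $\Rad_n(\cH)\le B\,C\,K(E)\,n^{-1/q}$.
\end{lemma}
\begin{proof}
Fix $x_1,\ldots,x_n$ and $F:\{-1,1\}^n\to\cH$, and let
$v_i=\E[\sigma_iF(\sigma)]$. Then
\[
\E\,\frac1n\sum_i\sigma_iF(\sigma)(x_i)=\frac1n\sum_iv_i(x_i)
\le\frac1n\sum_i\|v_i\|
\le n^{-1/q}\Big(\sum_i\|v_i\|^q\Big)^{1/q}
\le n^{-1/q}\,C\,K(E)\,B.
\]
Since $\cH$ is symmetric, taking the supremum over $F$ and the $x_i$
gives the lemma.
\end{proof}

The next lemma lets us pretend that $P$ is supported on $n^2$ examples.
Write $f$ for the output of the algorithm on $S$.

\begin{lemma}
\label{l:pool}
Let $B\ge1$ and $\xi\ge0$. Suppose that every distribution $Q$ on
$\cX\times[-1,1]$ that is supported on at most $n^2$ examples satisfies
\[
\Pr_{S\sim Q^n}\left[\|f\|\le B\mbox{ and }
  \sqrt{R_Q(f)}>\sqrt{R_S(f)}+\xi\right]\le\delta.
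\]
Then every distribution $P$ on $\cX\times[-1,1]$ satisfies
\[
\Pr_{S\sim P^n}\left[\|f\|\le B\mbox{ and }
  \sqrt{R_P(f)}>\sqrt{R_S(f)}+\xi+B\sqrt{8/n}\right]\le8\delta/3.
\]
\end{lemma}
\begin{proof}
Call the last probability $p$. Draw a pool $z_1,\ldots,z_N$ independently
from $P$, where $N=n^2$, and let $Q$ be its empirical distribution. Draw
independent uniform indices $i_1,\ldots,i_n\in\{1,\ldots,N\}$, and let
$S=(z_{i_1},\ldots,z_{i_n})$. Given the pool, $S\sim Q^n$, so the event in
the hypothesis has probability at most $\delta$.

The indices are distinct with probability at least
$1-\binom n2/N\ge1/2$. Condition on any distinct indices. Then
$S\sim P^n$, and the other $N-n$ members of the pool are independent
draws from $P$, independent of $S$. Condition also on an $S$ for which
$\|f\|\le B$, so that the loss of $f$ lies in $[0,b]$, where $b=4B^2$. Let
$Z$ be the contribution of the other $N-n$ examples to $R_Q(f)$. It has
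mean at least $R_P(f)-b/n$ and variance at most $b^2/(4n^2)$. By
Chebyshev's inequality, with probability at least $3/4$,
\[
R_Q(f)\ge Z\ge R_P(f)-2b/n,
\]
and then $\sqrt{R_Q(f)}\ge\sqrt{R_P(f)}-B\sqrt{8/n}$. Hence
$\delta\ge\frac12\cdot\frac34\cdot p$.
\end{proof}

To prove the theorem, fix $B\ge1$ and a distribution $Q$ on at most
$n^2$ examples. Let $E$ be the span of the functions $\psi(x)$ for the
patterns $x$ in its support. For $S\sim Q^n$, the output lies in $E$, and
$K(E)\le c\log n$ by Lemma~\ref{l:pisier}. By Lemmas~\ref{l:sst}
and~\ref{l:rad}, the hypothesis of Lemma~\ref{l:pool} holds with
\[
\xi=cB\left(\frac{C\log^{5/2}n}{n^{1/q}}
   +\sqrt{\frac{\log(2/\delta)}{n}}\right).
\]
For each integer $l\ge0$, apply Lemma~\ref{l:pool} with $B=2^l$ and with
$\delta/(6(l+1)^2)$ in place of $\delta$. The failure probabilities sum
to less than $\delta$. The least $l$ with $\|f\|\le2^l$ satisfies
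$2^l\le2(1+\|f\|)$ and $\log(l+1)\le c+\log\log(3+\|f\|)$, and the bound
for this $l$ gives Theorem~\ref{t:span}.

\section{Proof of Theorem~\protect\ref{t:norms}}

We need two classical theorems. They are usually stated for Banach
spaces, but the properties involved are unchanged by completion.

\begin{lemma}[\citealp{MP76,Pis82}]
\label{l:classical}
An infinite dimensional normed space $V$ with cotype index $q_*$
contains $\ell_{q_*}^k$ uniformly. It has $K(V)<\infty$ if and only if it
does not contain $\ell_1^k$ uniformly.
\end{lemma}

We begin with the upper bounds. If $q_*=\infty$, they hold because
$R_P(g)\le4$ when $\|g\|\le1$. Otherwise, fix any $q>q_*$. View $V$ as a
space of functions on $\cX=\{x:\|x\|_*\le1\}$, and let $\psi(x)=x$.
Theorem~\ref{t:span}, applied to the algorithm that outputs $h_S$ when it
exists and $0$ otherwise, gives $\MD_n=O(n^{-2/q}\log^5n)$. If $V$ does not
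contain $\ell_1^k$ uniformly, then $K(V)<\infty$. Lemmas~\ref{l:sst}
and~\ref{l:rad}, with $E=V$ and $B=1$, then apply to all interpolants in
the unit ball at once, and give $\AF_n=O(n^{-2/q}\log^3n)$.

For the lower bounds, we need patterns with prescribed inner products.
The following lemma is proved in Appendix~\ref{a:extend}.

\begin{lemma}
\label{l:extend}
Let $E$ be a finite dimensional subspace of $V$, and let $\varphi$ be a
linear functional on $E$ with $|\varphi(v)|\le\|v\|/2$ for all $v\in E$.
If the norm is admissible, there is an $x\in V$ with $\|x\|_*\le1$ and
$v\cdot x=\varphi(v)$ for all $v\in E$.
\end{lemma}

\begin{lemma}
\label{l:af}
If $V$ contains $\ell_1^k$ uniformly, then $\AF_n\ge1/32$.
\end{lemma}
\begin{proof}
Take vectors $w_A$ satisfying \eqref{e:contains} with $p=1$, indexed by
the subsets $A\subset\{1,\ldots,2n\}$ of size $n$. For each $i\le2n$,
Lemma~\ref{l:extend} gives an $x_i$ with $\|x_i\|_*\le1$ such that
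$w_A\cdot x_i$ is $0$ if $i\in A$ and $1/2$ otherwise. Let $P$ be uniform on
the examples $(x_i,0)$. The indices in any sample of size $n$ lie in some
$A$. The model $w_A/2$ interpolates this sample, has norm at most $1$, and
has risk $1/32$.
\end{proof}

To bound $\MD_n$ from below, we must make the least-norm interpolant
itself land in the unit ball of a norm that may be unrelated to
$\|\cdot\|_2$. We use half of the examples to steer it into a subspace on
which both norms are under control.

\begin{lemma}
\label{l:md}
For all large enough $n$, $\MD_n\ge n^{-2/q_*}/320$.
\end{lemma}
\begin{proof}
Let $m=\lfloor n/4\rfloor$. By Lemma~\ref{l:classical}, there are $m^2$
vectors satisfying \eqref{e:contains} with $p=q_*$. Split them into $m$
groups of size $m$. For $i=1,\ldots,m$ in turn, choose a nonzero $v_i$ in
the span of the $i$th group that is orthogonal to $v_1,\ldots,v_{i-1}$.
This is possible because $i-1<m$. Scale $v_i$ so that its coefficient
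vector has unit $\ell_{q_*}$ norm. The groups are disjoint, so the
orthogonal vectors $v_1,\ldots,v_m$ also satisfy \eqref{e:contains} with
$p=q_*$.

By Lemma~\ref{l:extend}, there are $x_1,\ldots,x_m$ with $\|x_i\|_*\le1$,
$v_i\cdot x_i=1/2$, and $v_j\cdot x_i=0$ for $j\ne i$. Define
\[
u_i=x_i-\frac{v_i}{2\|v_i\|_2^2},\qquad
U=\mathrm{span}\{u_1,\ldots,u_m\},\qquad
b=\frac{m^{-1/q_*}}{2}.
\]
Every $v_j$ is orthogonal to $U$. Under $P$, with probability $1/2$ the
example is $(u,0)$, where $u$ is uniform on $\{u\in U:\|u\|_*\le1\}$.
Otherwise it is $(x_i,b/2)$, where $i$ is uniform on $\{1,\ldots,m\}$.

With probability $1-o(1)$, the sample has at least $m$ examples of the
first kind, and their patterns span $U$. Let $I$ be the set of indices
seen in examples of the second kind, and let $h=b\sum_{i\in I}v_i$. Then
$h$ interpolates the sample. It lies in the span of the sampled patterns,
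since $v_i$ is a multiple of $x_i-u_i$. So $h=h_S$, and
\[
\|h_S\|\le2b\,m^{1/q_*}=1,\qquad
R_P(h_S)=\frac{b^2}{8}\cdot\frac{m-|I|}{m}.
\]
The last fraction has mean $(1-\frac1{2m})^n\to e^{-2}>1/10$. Changing one
example changes it by at most $1/m$, so its variance tends to zero by the
Efron--Stein inequality. Thus, with probability $1-o(1)$, $h_S$ lies in the
unit ball and has risk at least $b^2/80\ge n^{-2/q_*}/320$.
\end{proof}

Since $\MD_n\le\AF_n$, the upper bounds and Lemmas~\ref{l:af}
and~\ref{l:md} give Theorem~\ref{t:norms}.

\section{Proof of Theorem~\protect\ref{t:benign}}

The validity of $\eps_1$ comes from counting the patterns of misses of
the sparse vectors in the span of a double sample. The proof is in
Appendix~\ref{a:sparse}.

\begin{lemma}
\label{l:sparse}
The function $\eps_1$ is a model-dependent bound on $M_P$ for all
distributions.
\end{lemma}

That count loses a logarithmic factor. To get the constant $1$ in
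$\eps_2$, we show that, on $\Lambda$, the support of the least-norm
interpolant can only grow as examples are added. Some restriction on the
model is needed for this constant; see Appendix~\ref{a:example}.

\begin{definition}
A coordinate $j$ is {\em forced} by a sample $S$ if $g_j\ne0$ for every
$g\in\Lambda$ that interpolates $S$. The set of forced coordinates is
denoted by $\Phi(S)$.
\end{definition}

If no member of $\Lambda$ interpolates $S$, then $\Phi(S)$ is infinite. In
all cases, $S\subseteq S'$ implies $\Phi(S)\subseteq\Phi(S')$.

\begin{lemma}
\label{l:forced}
If $h_S\in\Lambda$, then the support of $h_S$ is $\Phi(S)$.
\end{lemma}
\begin{proof}
Write $h=h_S$. Its support contains $\Phi(S)$ by definition. Conversely,
let $g\in\Lambda$ interpolate $S$. Then $g-h$ is orthogonal to the patterns
of $S$, and therefore to $h$. So
\[
0=(g-h)\cdot h=\sum_ja_j^2\cdot\frac{g_j-h_j}{a_j}\cdot\frac{h_j}{a_j}.
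\]
This is a finite rational combination of the $a_j^2$, so every term
vanishes. Hence $g_j=h_j\ne0$ for every $j$ in the support of $h$.
\end{proof}

Fix any distribution $P$. Let $z_1,z_2,\ldots$ be independent draws from
$P$, let $S_t=(z_1,\ldots,z_t)$, and write $h_t=h_{S_t}$. Bounding a risk
through the probability of $m$ consecutive misses is a device from
scenario optimization \citep{CG08}. We combine it with a linear
independence argument like that of \citet{RBG01}.

\begin{lemma}
\label{l:moment}
For all integers $t,m\ge1$ and all real $k\ge0$,
\[
\Pr\left[h_t\in\Lambda,\ h_t\mbox{ misses all of }z_{t+1},\ldots,z_{t+m},
\mbox{ and }|\Phi(S_{t+m})|\le k\right]\le\left(\frac{k+m}{t}\right)^m.
\]
\end{lemma}
\begin{proof}
We may assume that $k$ is an integer. Fix $S_{t+m}$ with
$|\Phi(S_{t+m})|\le k$. For a set $T$ of $m$ indices, let $h^T$ be the
least-norm interpolant of the $t$ examples with indices outside $T$. Call
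$T$ {\em bad} if $h^T$ exists, lies in $\Lambda$, and misses $z_i$ for
every $i\in T$. By Lemma~\ref{l:forced} and the monotonicity of $\Phi$, if
$T$ is bad then $h^T$ is supported in $\Phi(S_{t+m})$. On vectors $g$
supported there,
\[
p_T(g)=\prod_{i\in T}(y_i-g\cdot x_i)
\]
is a polynomial of degree at most $m$ in at most $k$ variables. For bad
$T$, we have $p_T(h^T)\ne0$. For distinct bad $T$ and $T'$, we have
$p_T(h^{T'})=0$, because $h^{T'}$ fits $z_i$ for any $i\in T\setminus T'$.
So the polynomials of the bad sets are linearly independent, and there
are at most $\binom{k+m}{m}$ bad sets. The examples are exchangeable and
$\Phi$ ignores their order, so the probability in the lemma is at most
\[
\binom{k+m}{m}\Big/\binom{t+m}{m}=\prod_{i=1}^m\frac{k+i}{t+i}
\le\left(\frac{k+m}{t}\right)^m.
\]
\end{proof}

Lemma~\ref{l:moment} says nothing if $|\Phi|$ passes $k$ just after time
$t$. But $|\Phi(S_t)|$ is monotone, so it passes each level only once.

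\begin{lemma}
\label{l:sum}
For every $P$, every integer $N\ge1$ and every $\gamma\in(0,1)$,
\[
\sum_{t=N}^{2N-1}\Pr\left[h_t\in\Lambda\mbox{ and }
  M_P(h_t)>\frac{\|h_t\|_0}{t}+\gamma\right]
\le\frac{c\log(2N)}{\gamma^3}.
\]
\end{lemma}
\begin{proof}
Let $m=\lceil4\log(2N)/\gamma\rceil$ and $r=\lceil16m/\gamma\rceil$. If
$m>\gamma N/4$, then the sum is at most $N<4m/\gamma$, which suffices. So
assume that $m\le\gamma N/4$.

Fix $k\ge0$. For $N\le t<2N$, let $\beta_t=k/t+\gamma/2$, and let $G_t$ be
the event that
\[
h_t\in\Lambda,\qquad\|h_t\|_0\le k,\qquad M_P(h_t)\ge\beta_t.
\]
We need only consider $t$ with $\beta_t\le1$. On $G_t$, let $\pi_t$ be the
conditional probability that $|\Phi(S_{t+m})|\le k$, given $S_t$ and given
that $h_t$ misses all of $z_{t+1},\ldots,z_{t+m}$. By
Lemma~\ref{l:moment},
\[
\beta_t^m\,\E[1_{G_t}\pi_t]\le\E[1_{G_t}M_P(h_t)^m\pi_t]
\le\left(\frac{k+m}{t}\right)^m\le(\beta_t-\gamma/4)^m.
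\]
Therefore
\begin{equation}
\label{e:stay}
\E[1_{G_t}\pi_t]\le(1-\gamma/4)^m\le\frac1{2N}.
\end{equation}

Now condition on an $S_t$ for which $G_t$ holds. The number of misses of
$h_t$ among $z_{t+1},\ldots,z_{t+r}$ is binomial with mean at least $8m$. By
Chebyshev's inequality, it is at least $m$ with probability at least
$1/2$. Given the positions of the misses, the first $m$ of them are
independent draws from $P$ conditioned on being missed. Adding these $m$
examples to $S_t$ makes $|\Phi|$ exceed $k$ with probability $1-\pi_t$. By
monotonicity,
\[
\Pr\left[|\Phi(S_{t+r})|>k\mid S_t\right]\ge(1-\pi_t)/2.
\]
On $G_t$ we have $|\Phi(S_t)|\le k$ by Lemma~\ref{l:forced}. So
\begin{equation}
\label{e:cross}
\E[1_{G_t}(1-\pi_t)]\le2\,\Pr\left[|\Phi(S_t)|\le k<|\Phi(S_{t+r})|\right].
\end{equation}
For each sequence $z_1,z_2,\ldots$, the event on the right holds for at
most $r$ values of $t$. Adding \eqref{e:stay} and \eqref{e:cross} and
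summing over $t$ gives $\sum_t\Pr[G_t]\le2r+1/2$.

Finally, let $k$ range over the values $l\gamma N/2$ for
$l=1,\ldots,\lceil4/\gamma\rceil$. If the event in the lemma holds at time
$t$, then $\|h_t\|_0<t<2N$, so one of these values satisfies
$\|h_t\|_0\le k\le\|h_t\|_0+\gamma N/2$. For that $k$, the event $G_t$ holds.
The sum in the lemma is therefore at most
$\lceil4/\gamma\rceil(2r+1/2)$.
\end{proof}

\begin{lemma}
\label{l:poisson}
The function $\eps_2$ is a Poissonized model-dependent bound on $M_P$ for
all distributions.
\end{lemma}
\begin{proof}
Write $3\gamma$ for the second term in the definition of $\eps_2$. We may
assume that $\gamma\le1/2$. Let $t\sim\Poi(n)$. Suppose that
$|t-n|\le\gamma n$ and that the bound fails. Then $h_t\in\Lambda$ and
$\|h_t\|_0<n$. Since $n/t\le1+2\gamma$,
\[
M_P(h_t)>\frac{\|h_t\|_0}{n}+3\gamma\ge\frac{\|h_t\|_0}{t}+\gamma.
\]
All such $t$ lie in $[N,4N)$, where $N=\lceil n/2\rceil$. By Stirling's
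formula, each value of $t$ has probability at most $1/\sqrt n$. By
Chebyshev's inequality, and Lemma~\ref{l:sum} for $N$ and $2N$, the bound
fails with probability at most
\[
\frac{1}{\gamma^2n}+\frac{c\log(8n)}{\gamma^3\sqrt n}.
\]
This is at most $\delta$ if the constant in $\eps_2$ is large enough.
\end{proof}

It remains to construct $P_n$. Each pattern has one informative feature,
and most have one more that serves only to memorize the label. This is a
discrete version of the junk features of \citep{ZSS20}.

\begin{definition}
Let $d=n^3$. To draw $(x,y)\sim P_n$, first draw a uniform sign $s$.
\begin{enumerate}
\item With probability $n^{-1/2}$, set $x=se_0/a_0$ and $y=s$.
\item Otherwise, draw $J$ uniformly from $\{1,\ldots,d\}$, and set
$x=s(e_0/a_0+e_J/a_J)$. Set $y=-s$ with probability $\eta$, and $y=s$ with
probability $1-\eta$.
\end{enumerate}
For $A\subseteq\{1,\ldots,d\}$, let $g_A=a_0e_0-2\sum_{j\in A}a_je_j$.
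\end{definition}

The Bayes rule predicts $s$, and its error is $\eta(1-n^{-1/2})$. Let $A$
be the set of values of $J$ among the examples in $S$ with $y=-s$.

\begin{lemma}
\label{l:output}
With probability $1-o(1)$, $h_S=g_A$. Also, $|A|/n\to\eta$ in probability,
and part (a) of Theorem~\ref{t:benign} holds.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the sample contains an example of the first
kind, and no value of $J$ is repeated. Then $g_A$ interpolates $S$. The span
of the patterns contains $e_0$ and $e_j$ for all $j\in A$, so $h_S=g_A$. On
the same event, $|A|$ is the number of flipped labels, so $|A|/n\to\eta$.
Now $g_A\in\Lambda$ and $\|g_A\|_0=|A|+1$, which gives the limits of
$\eps_1$ and $\eps_2$. On a new example, $g_A$ agrees with the Bayes rule
unless $J\in A$, which has probability at most $|A|/d$.
\end{proof}

\begin{lemma}
\label{l:uniform}
Parts (b) and (c) of Theorem~\ref{t:benign} hold.
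\end{lemma}
\begin{proof}
Given a distribution of a random set $W\subseteq\{1,\ldots,d\}$, let $Q$
be the distribution of the example
\[
x=e_0/a_0+\sum_{j\in W}e_j/a_j,\qquad y=1.
\]
For any set $A'$, we have $g_{A'}\cdot x=1-2|A'\cap W|$. So $g_{A'}$ fits
the example if $A'\cap W=\emptyset$, and misclassifies it otherwise.

Draw a sample $S'$ from $Q$, of size $n$ or $\Poi(n)$ according to whether
$\eps$ is ordinary or Poissonized. Below we choose a set $Z$ of indices
that lie in none of the sampled sets $W$. Its distribution will be
invariant under permutations of $\{1,\ldots,d\}$. Independently, draw $k$
with the distribution of $|A|$. Let $A'$ be a uniformly random subset of
$Z$ of size $k$, or of $\{1,\ldots,d\}$ if $|Z|<k$. Given their sizes, $A$
and $A'$ are both uniform, so they have the same distribution. If
$|Z|\ge k$, then $g_{A'}$ interpolates $S'$. Since $\eps$ is
algorithm-free, Lemma~\ref{l:output} gives, for any $\tau$,
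\begin{equation}
\label{e:couple}
\Pr[\eps(h_S,n,\delta)\ge\tau]
\ge\Pr\left[|Z|\ge k\mbox{ and }L_Q(g_{A'})\ge\tau\right]-\delta-o(1).
\end{equation}

For (b), let $W$ contain each index independently with probability
$\rho=(\log n)/(2n)$, and let $Z$ be the set of all indices in none of the
sampled sets. With probability $1-o(1)$, we have $|S'|\le2n$. Given such a
size, $|Z|$ is binomial with mean at least $d(1-\rho)^{2n}=n^{2-o(1)}$.
Thus, with probability $1-o(1)$, we have $\eta n/2\le k\le n\le|Z|$, and then
\[
L_Q(g_{A'})=1-(1-\rho)^k\ge1-n^{-\eta/4}.
\]
Now apply \eqref{e:couple}.

For (c), choose $\lambda>\mu$ with $\lambda e^{\lambda}<1/\eta$. First draw
a uniformly random $D\subseteq\{1,\ldots,d\}$ of size
$\lceil n/\lambda\rceil$. Given $D$, let $W$ consist of one uniformly random
element of $D$, so that $Q$ uses only patterns of $P_n$. Let $Z$ be the set
of elements of $D$ that are not sampled. The bound $\eps$ is valid for each
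$D$, and the distribution of $Z$, averaged over $D$, is invariant under
permutations. So \eqref{e:couple} holds with the probability taken over
$D$ as well. As in the proof of Lemma~\ref{l:md}, the number of unseen
indices is concentrated, and $|Z|/n\to e^{-\lambda}/\lambda>\eta$ in
probability. Thus $|Z|\ge k$ with probability $1-o(1)$, and on this event
$L_Q(g_{A'})=k/|D|$, which tends to $\lambda\eta>\mu\eta$.
\end{proof}

Lemmas~\ref{l:sparse}, \ref{l:poisson}, \ref{l:output}
and~\ref{l:uniform} together give Theorem~\ref{t:benign}.

\appendix

\section{Proof of Lemma~\protect\ref{l:extend}}
\label{a:extend}

Let $D$ be the set of functionals on $E$ of the form $v\mapsto v\cdot x$
with $x\in V$ and $\|x\|_*\le1$. This set is convex, and by admissibility
its support function is $\|\cdot\|$. Its closure is therefore the unit
ball of the dual of $E$. In finite dimensions, a convex set contains the
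interior of its closure. Since $\varphi$ has norm at most $1/2$, it lies
in $D$.

\section{Proof of Lemma~\protect\ref{l:sparse}}
\label{a:sparse}

Fix $1\le k\le n$ and $\tau\ge8/n$, and let
$p=\Pr[\|h_S\|_0\le k\mbox{ and }M_P(h_S)>\tau]$. Let $S'$ be an
independent sample of size $n$. If $M_P(h_S)>\tau$, then by Chebyshev's
inequality $h_S$ misses at least $\tau n/2$ examples of $S'$ with
probability at least $1/2$. Let $E$ be the span of all $2n$ patterns. With
probability at least $p/2$, therefore, some $g\in E$ with $\|g\|_0\le k$
interpolates $S$ and misses at least $\tau n/2$ examples of $S'$.

We count the subsets of the $2n$ examples that can be the set fitted by
such a $g$. The coordinate functionals span the dual of $E$, so there is a
set $I$ of at most $2n$ coordinates such that restriction to $I$ is
injective on $E$. For $I'\subseteq I$, the vectors in $E$ that vanish on
$I\setminus I'$ form a subspace of dimension at most $|I'|$. So the vectors
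$g\in E$ with $\|g\|_0\le k$ lie in a union of at most
$\sum_{j\le k}\binom{2n}{j}\le(2en/k)^k$ subspaces of dimension at most $k$.

Fix one such subspace $E'$ and $g\in E'$. Let $F$ be the set of vectors in
$E'$ that fit all the examples that $g$ fits. Then $F$ determines those
examples, since they are exactly the ones fitted by every member of $F$.
Also, $F$ is a nonempty affine subspace of $E'$, so it is cut out by at
most $k$ of the $2n$ equations. Thus each $E'$ contributes at most
$(2en/k)^k$ subsets, for a total of at most $(2en/k)^{2k}$.

Now swap the $i$th examples of $S$ and $S'$ with probability $1/2$,
independently for each $i$. This changes neither $E$ nor the distribution
of $(S,S')$. A fixed set of at least $\tau n/2$ missed examples lands
entirely in $S'$ with probability at most $2^{-\tau n/2}$. Hence
\[
p\le2\,(2en/k)^{2k}\,2^{-\tau n/2}.
\]
For $\tau=c\,(k\log(2en/k)+\log(2/\delta))/n$ with $c$ large enough, this
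is at most $2^{-k}\delta$. Summing over $k$ proves the lemma.

\section{The restriction to $\Lambda$ cannot be dropped}
\label{a:example}

Let $\nu=1/5$, let $r$ be a multiple of $5$, and let $n=(2+\nu)r$. Take $r$
disjoint pairs of basis vectors. For each pair $(e,e')$, let $P$ give
probability $2/n$ to the example $(e',0)$ and probability $\nu/n$ to
$(e+e',1)$. In a sample of size $\Poi(n)$, the numbers of copies of these
$2r$ examples are independent Poisson variables, with means $2$ and $\nu$.

The weights of $h_S$ on a pair are $(0,0)$ if its second example is
unseen, $(1/2,1/2)$ if only its second example is seen, and $(1,0)$ if both
are seen. By the law of large numbers, in probability,
\[
\frac{\|h_S\|_0}{r}\to(1-e^{-\nu})(1+e^{-2}),\qquad
\frac{nM_P(h_S)}{r}\to\nu e^{-\nu}+2(1-e^{-\nu})e^{-2}.
\]
The second limit is larger, because $\nu/(e^{\nu}-1)>0.9>1-e^{-2}$. So
$\|g\|_0/n+o(1)$, applied to all models $g$, is not a Poissonized
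model-dependent bound on $M_P$.

\end{document}
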